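# The Breakdown of Consensus Maximisation Guided by Exact Influences

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus maximisation (MaxCon) asks for the largest subset of the data that one model fits within a tolerance. The MBF-MaxCon algorithm of Tennakoon et al. repeatedly deletes the basis point of largest Boolean influence. We determine how many outliers this rule tolerates when the influences are exact and the sampling probability $q$ is fixed.

For linear models with $p$ parameters, the worst-case ratio between the number of discarded points and the optimal number is $\Theta(q^{-p})$, with constants depending only on $q$. Deleting the whole basis, without consulting influences, has ratio at most $p+1$.

We also treat the ideal multi-structure data that motivated the algorithm. For $q\le 1/2$, it is optimal on such data if a unique largest structure has $n/3+O_{p,q}(1)$ of the $n$ points, or more. This is sharp for line fitting: with a largest structure of $n/3-O_q(\log n)$ points, it can return four points.

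## 1. Introduction

Let $\mathcal D$ be a set of $n$ data points, and let $r_i(\theta)$ be the residual of point $i$ under the model $\theta\in\mathbb R^p$. A subset is *feasible* if some model has residual at most $\epsilon$ on all its points. MaxCon is the problem

$$\max\{\,|\mathcal I| : \mathcal I\subseteq\mathcal D \text{ is feasible}\,\}.$$

We write its optimum as $n-o$ and assume $o\ge1$. Residuals are *linear* if $r_i(\theta)=|\mathbf a_i^\top\theta-b_i|$ with $\mathbf a_i\in\mathbb R^p$. Line fitting is the case $\mathbf a_i=(x_i,1)$.

Infeasibility is a monotone Boolean function (MBF) of the subset, and its *upper zeros* are the maximal feasible sets. Tennakoon et al. [1] computed the influences of this function on idealised data and found that outliers are more influential than inliers. Their algorithm, MBF-MaxCon, uses influences to choose which point to delete, and it is close to optimal in their experiments.

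They identify two gaps between this theory and practice: influences are only estimated, and real data are not ideal. We remove the first gap by supplying exact influences, and ask what can then be guaranteed. Our contributions are:

1. On ideal multi-structure data, we find the share of the data that a unique largest structure needs for the algorithm to be optimal. It is $1/(1+\lceil 1/(1-q)\rceil)$. Just below this share, the algorithm can return four points on a line-fitting instance.
2. On arbitrary data with bases of at most $p+1$ points, we prove that the algorithm discards at most $o\,\ln(1-q)/\ln(1-q^{p+1})$ points.
3. We construct linear regression data that match this bound up to a factor depending only on $q$. The algorithm keeps all the outliers of an optimal solution and only $p-1$ of its inliers.

## 2. Background

### 2.1 Boolean functions and influences

Fix $q\in(0,1)$. A *sample* of $A\subseteq\mathcal D$ includes each point of $A$ independently with probability $q$. Let $F(A)$ be the probability that a sample of $A$ is feasible.

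The influence $\mathrm{Inf}_i(A)$ is the probability that a sample of $A\setminus\{i\}$ is feasible and becomes infeasible when $i$ is added. The case $q=1/2$ is the uniform influence. Conditioning on whether $i$ is sampled gives

$$F(A\setminus\{i\})=F(A)+q\,\mathrm{Inf}_i(A).\tag{1}$$

The most influential point is therefore the one whose deletion raises $F$ the most.

### 2.2 Bases and the algorithm

The *value* of $A$ is $\min_\theta\max_{i\in A}r_i(\theta)$. A *basis* of $A$ is a minimal subset with the same value. For linear residuals it has at most $p+1$ points (see [6, Lemma 1]). A basis of an infeasible set is infeasible.

**Algorithm (MBF-MaxCon [1], with exact influences).**

1. Set $A=\mathcal D$.
2. While $A$ is infeasible, compute a basis $B$ of $A$ and delete from $A$ a point $i\in B$ maximising $\mathrm{Inf}_i(A)$.
3. (Local expansion.) While some point can be added to $A$ without losing feasibility, add it. Return $A$.

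Throughout, MBF-MaxCon means this procedure. Our results hold for every way of choosing bases and breaking ties.

### 2.3 Related work

Influence was proposed as a measure of outlyingness in [1, 2]. Zhang et al. [3] extended the analysis to weighted measures, and [4, 5] compute influences with quantum circuits. The ordering results in this line of work assume conditions on the upper zeros. We know of no published approximation bound for the deletion algorithm.

Chin et al. [6] proved that MaxCon is NP-hard, W[1]-hard in the dimension and APX-hard. Our lower bounds concern one algorithm and need no complexity assumption.

Sim and Hartley [7] remove outliers by deleting all the points that support the minimax solution. Every infeasible basis contains one of the $o$ outliers of a fixed optimal solution, so deleting whole bases discards at most $(p+1)o$ points. This is our baseline.

A similar contrast is classical in covering problems, where choosing by degree can lose a logarithmic factor [8] while taking whole edges loses a constant. Our upper bound follows the usual pattern of a greedy covering analysis, with $F$ as the potential.

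## 3. Breakdown of the Method

We state the results here. Complete proofs are in the supplementary material.

### 3.1 Ideal $K$-structure case

The following restates the definition in [1].

**Definition 3.1.** The data are *$K$-ideal* if there are sets $M_1,\dots,M_K$, called *structures*, such that:

- each structure has more than $p$ points;
- any two structures share at most $p$ points;
- a set is feasible exactly when it has at most $p$ points or lies in a structure.

Put $\lambda=q/(1-q)$, $\gamma=1/(1-q)$ and $R=\lceil\gamma\rceil$. Define

$$w(k)=\sum_{l\ge p}\binom{k-1}{l}\lambda^l,\qquad \mathrm{score}(i)=\sum_{r:\ i\in M_r}w(|M_r|).$$

**Lemma 3.2.** On $K$-ideal data, influence is a strictly decreasing affine function of score.

This is the influence formula of [1], written for general $q$ (compare [3]). If the structures are disjoint, it shows that the points of the largest one have the smallest influence. The definition allows overlaps, however, and a point where several smaller structures cross collects all their weights. The next two theorems show when this matters.

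**Theorem 3.3.** For every $p$ and $q$ there is a constant $C$ with the following property. Suppose that the data are $K$-ideal, for any $K$, and have a unique largest structure $M^*$ with

$$|M^*|\ge\frac{n}{R+1}+C.$$

Then every point of $M^*$ has smaller influence than every other point, and MBF-MaxCon returns $M^*$.

**Theorem 3.4.** Fix $q$. For every sufficiently large $k$ there is an $(R+3)$-ideal line-fitting instance such that:

1. the unique largest structure has $k\ge n/(R+1)-O_q(\log n)$ points;
2. some point outside it has smaller influence than $k-1$ of its points;
3. MBF-MaxCon returns four points.

For $q\le1/2$ we have $R=2$, so the threshold is one third and the example consists of five lines. The example is consistent with the formula in [1]. It shows that the conclusion drawn there, that the largest structure has the smallest influences, needs a further hypothesis.

### 3.2 General case

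A guarantee survives without any assumption on the structures.

**Theorem 3.5.** On any data whose bases have at most $p+1$ points, MBF-MaxCon deletes at most

$$o\cdot\frac{\ln(1-q)}{\ln(1-q^{p+1})}$$

points.

For fixed $q$ the factor does not depend on $n$, but it is exponential in $p$. Our main result shows that this is the true behaviour of the algorithm.

**Theorem 3.6.** Let $p\ge3$, $m\ge2$ and $L\ge1$ be integers. There is an instance with linear residuals in $\mathbb R^p$ for which

$$n=\frac{Lm(m+3)}2+p,\qquad o=Lm+1,$$

and on which MBF-MaxCon returns exactly $Lm+p$ points for every $q$ satisfying

$$2m<\big(q^{2-p}-q\big)\big(1-(1-q)^L\big)^3.\tag{2}$$

The output consists of all $o$ outliers of one optimal solution and $p-1$ of its inliers.

The construction has two parts. First, $p$ *guard* points lie in every basis. Deleting a suitable guard would resolve their conflict with the inliers. However, a guard can affect feasibility only if $p-2$ particular other guards are sampled, so its influence is exponentially small.

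Second, the remaining points form a two-parameter problem in which the dominant models change as inliers are deleted. At every step, the next inlier conflicts with a fraction $\Omega(1/m)$ of the feasible samples, for fixed $q$. The same $Lm$ outliers sustain these conflicts through about $Lm^2/2$ deletions.

**Corollary 3.7.** Let $\rho(p,q)$ be the supremum of $(n-|\text{output}|)/o$ over instances with linear residuals in $\mathbb R^p$. For $p\ge3$,

$$\frac{q^{2-p}-q}{4}\ \le\ \rho(p,q)\ \le\ q^{-p-1}\ln\frac1{1-q}.$$

In particular, $\rho(p,q)=\Theta_q(q^{-p})$, and $2^{p-4}\le\rho(p,\tfrac12)\le 2^{p+1}\ln2$.

## 4. Results for Concrete Parameters

The synthetic regression experiments in [1] use $p=8$, $n=200$, between 5 and 40 outliers, and $q\le0.3$. Theorem 3.6 already applies at this size.

The right side of (2) equals

$$(1-q^{p-1})\,q^{5-p}\Big(\sum_{j=0}^{L-1}(1-q)^j\Big)^3.$$

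For $p\ge5$ this decreases in $q$. An instance that works for one $q$ therefore works for every smaller one. The table evaluates the theorem at $p=8$; its entries come from the formulas and are not measurements.

| Range of $q$ | $m$ | $L$ | $n$ | Outliers | Optimum | MBF-MaxCon |
|---|---|---|---|---|---|---|
| $(0,0.3]$ | 18 | 1 | 197 | 19 | 178 | 26 |
| $(0,0.5]$ | 31 | 7 | 3,697 | 218 | 3,479 | 225 |
| $(0,0.3]$ | 600 | 10 | 1,809,008 | 6,001 | 1,803,007 | 6,008 |

In the last row more than 99.6% of the points are inliers. Whole-basis deletion keeps at least 1,754,999 points there.

All the influence comparisons in Theorems 3.4 and 3.6 are strict. By the law of large numbers, the sampled algorithm makes the same deletions with probability tending to one as its number of samples grows. We make no claim about small sample budgets.

## 5. Conclusion

For fixed $q$, we have located the limits of MBF-MaxCon with exact influences.

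1. On ideal multi-structure data, it is optimal once a unique largest structure exceeds a share $1/(R+1)$ by a constant number of points. For line fitting this share cannot be lowered.
2. On general linear data, its worst-case ratio is $\Theta_q(q^{-p})$, exponentially larger than that of whole-basis deletion.
3. Neither local expansion nor more accurate estimation removes these failures. Running whole-basis deletion as well, and keeping the better answer, restores the ratio $p+1$.

Our examples are adversarial and do not conflict with the good empirical results in [1]. The exact value of $\rho(p,q)$ remains open: for small $q$, our two bounds differ by a factor of order $q^{-2}$.

## References

[1] R. Tennakoon, D. Suter, E. Zhang, T.-J. Chin and A. Bab-Hadiashar. Consensus maximisation using influences of monotone Boolean functions. CVPR, 2021. arXiv:2103.04200.

[2] D. Suter, R. Tennakoon, E. Zhang, T.-J. Chin and A. Bab-Hadiashar. Monotone Boolean functions, feasibility/infeasibility, LP-type problems and MaxCon. arXiv:2005.05490, 2020.

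[3] E. Zhang, D. Suter, R. Tennakoon, T.-J. Chin, A. Bab-Hadiashar, G. Truong and S. Z. Gilani. Maximum consensus by weighted influences of monotone Boolean functions. CVPR, 2022.

[4] T.-J. Chin, D. Suter, S.-F. Ch'ng and J. Quach. Quantum robust fitting. ACCV, 2020.

[5] F. F. Yang, M. Sasdelli and T.-J. Chin. Robust fitting on a gate quantum computer. ECCV, 2024.

[6] T.-J. Chin, Z. Cai and F. Neumann. Robust fitting in computer vision: easy or hard? ECCV, 2018. arXiv:1802.06464.

[7] K. Sim and R. Hartley. Removing outliers using the $L_\infty$ norm. CVPR, 2006.

[8] D. S. Johnson. Approximation algorithms for combinatorial problems. Journal of Computer and System Sciences 9, 1974.

# Supplementary Material

Both constructions identify the basis through the following standard fact.

**Lemma S.1.** Suppose that the residuals are linear, $A$ has value $V$, and $\theta^*$ attains this value. Then every point of every basis of $A$ has residual exactly $V$ at $\theta^*$.

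*Proof.* Let $B$ be a basis, and let $B'$ consist of its points with residual $V$ at $\theta^*$. Suppose that some model $\theta'$ has all its residuals on $B'$ below $V$. By convexity and continuity, a small step from $\theta^*$ towards $\theta'$ puts all the residuals on $B$ below $V$, a contradiction. So $B'$ has value $V$, and minimality gives $B'=B$. ∎

## A. Ideal $K$-structure case

Any subset $A$ of ideal data is again ideal. Its structures are the sets $M_r\cap A$ with more than $p$ points. Since $w(k)=0$ for $k\le p$, the scores at any iteration are obtained by using the current sizes $|M_r\cap A|$.

### A.1 Proof of Lemma 3.2

A feasible set with more than $p$ points lies in exactly one structure. Hence

$$F(\mathcal D\setminus\{i\})=\Pr[\mathrm{Bin}(n-1,q)\le p]+(1-q)^{n-1}\sum_r\sum_{l>p}\binom{|M_r\setminus\{i\}|}{l}\lambda^l .$$

Pascal's rule gives

$$\sum_{l>p}\binom{k-1}{l}\lambda^l=\sum_{l>p}\binom kl\lambda^l-\lambda w(k).$$

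So $F(\mathcal D\setminus\{i\})$ equals a quantity independent of $i$ minus $\lambda(1-q)^{n-1}\,\mathrm{score}(i)$. Now apply (1). ∎

### A.2 Proof of Theorem 3.3

We have $w(k)=\gamma^{k-1}\Pr[\mathrm{Bin}(k-1,q)\ge p]$, and the probability is nondecreasing in $k$. Therefore

$$w(k')\le\gamma^{k'-k}w(k)\qquad(1\le k'\le k).\tag{3}$$

Put $\delta=1-(R-1)/\gamma>0$. Choose an integer $g\ge1$ with $(2R+2)\gamma^{-g}<\delta/2$. Then choose $C>g+pR/2$ so large that every $k\ge C$ satisfies

$$k>p(2R+3)(2R+2),\qquad ((R+1)k)^p\,\gamma^{-k/2}<\delta/2 .$$

Let $k=|M^*|$. Then $k\ge C$ and $n\le(R+1)k$. Any $t$ structures of size at least $s$ cover at least $ts-p\binom t2$ points. We use this twice.

- For $t=R+1$ and $s=k-g$, the bound exceeds $n$. So at most $R-1$ structures other than $M^*$ have size at least $k-g$. Each of them has size at most $k-1$.
- For $t=2R+3$ and $s=k/2$, the bound again exceeds $n$. So at most $2R+2$ structures have size at least $k/2$.

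A point lies in at most $n^p$ structures, since any $p$ further points of a structure determine it. By (3), every $i\notin M^*$ satisfies

$$\mathrm{score}(i)\le w(k)\Big[\frac{R-1}{\gamma}+(2R+2)\gamma^{-g}+n^p\gamma^{-k/2}\Big]<w(k).$$

Points of $M^*$ have score at least $w(k)$, so Lemma 3.2 gives the claimed ordering.

An infeasible basis contains a point outside $M^*$, so the deleted point lies outside $M^*$. Such a deletion preserves all the hypotheses. The loop therefore ends at a feasible superset of $M^*$, which is $M^*$ itself. Local expansion adds nothing. ∎

### A.3 Proof of Theorem 3.4

Here $p=2$, so $w(j)=\gamma^{j-1}-1-(j-1)\lambda$. Since $\gamma=1+\lambda$,

$$w(j)=\gamma\,w(j-1)+(j-2)\lambda^2\qquad(j\ge2).\tag{4}$$

Let $a\ge3$ be the least integer with $w(a)\ge k\lambda^2$. Then $a=O_q(\log k)$, and we take $k$ large enough that $a\le k-1$.

**The lines.** The *base* consists of the four points $P=(0,0)$, $(1/3,0)$, $(2/3,0)$ and $Q=(1,0)$. There are $R+2$ further lines, whose point counts below include $P$ or $Q$.

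- The line $\ell_0$ passes through $P$ with slope $-1$ and carries $k$ points.
- For $1\le r\le R$, the line $\ell_r$ passes through $Q$ with slope $r$ and carries $k-1$ points.
- The line $\ell_{R+1}$ passes through $Q$ with slope $R+1$ and carries $a$ points.

Thus $n\le(R+1)k+a$, which gives the size bound in claim 1.

**The order.** We schedule the non-base points for deletion in rounds $j=k,k-1,\dots,2$. Round $j$ first takes one point of $\ell_0$. If $j\ge3$, it then takes one point from each of $\ell_1,\dots,\ell_{R+1}$ that currently has $j-1$ points.

At the start of round $j$, the line $\ell_0$ has $j$ points, each of $\ell_1,\dots,\ell_R$ has $j-1$, and $\ell_{R+1}$ has $\min(a,j-1)$. After the last round only the base remains.

**The positions.** A point of *depth* $d\in(0,1/2)$ is placed at $(d,-d)$ if it belongs to $\ell_0$, and at $(1-d/r,-d)$ if it belongs to $\ell_r$. Its abscissa lies in $(0,1)$, and it lies on only one of the listed lines.

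Place the points in reverse schedule order, with strictly increasing depths. At each step avoid the finitely many depths that would repeat an abscissa or create a collinear triple off the listed lines.

Every non-collinear triple now has positive value. Choose $\epsilon>0$ so that all these values exceed $2\epsilon$. Then move the two middle base points down by $\epsilon$. This changes each value by at most $\epsilon$, so those triples stay infeasible, while the base stays feasible. All pairs are feasible because the abscissae are distinct. The data are thus $(R+3)$-ideal, with the base and the listed lines as structures.

**The bases.** Suppose that the algorithm has followed the schedule so far. Let $z$ be the next point, of depth $d$. It is the deepest remaining point.

The line $y=-d/2$ has errors of size $d/2$ and alternating signs at $P,z,Q$. Hence this triple has value $d/2$, which exceeds $2\epsilon$. Every other remaining point has a strictly smaller residual on that line. By Lemma S.1, the only basis is $\{P,z,Q\}$.

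**The scores.** By Lemma 3.2, it suffices to show that $z$ has a smaller score than both $P$ and $Q$. Each of $P$ and $Q$ receives $w(4)=3\lambda^2+\lambda^3$ from the base.

Suppose that $z$ is not the first point of round $j$. Then its score is $w(j-1)$, while $P$ and $Q$ each have score at least $w(j-1)+w(4)$.

Suppose instead that $z$ is the first point of round $j$. Then its score is $w(j)$, and that of $P$ is $w(j)+w(4)$. By (4) and $R\ge\gamma$,

$$\mathrm{score}(Q)-w(j)\ \ge\ w(\min(a,j-1))+w(4)-(j-2)\lambda^2 .$$

The right side is positive in each case:

- If $j\le4$, use $w(4)>2\lambda^2$.
- If $j>a$, use $w(a)\ge k\lambda^2$.
- If $5\le j\le a$, use $w(j-1)\ge\binom{j-2}{2}\lambda^2\ge(j-2)\lambda^2$.

So the algorithm deletes $z$. The comparison for $j=k$ also proves claim 2, for the point $Q$.

By induction the loop ends at the base. The base is an upper zero, so local expansion adds nothing. ∎

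## B. General case

### B.1 Proof of Theorem 3.5

Consider an iteration with current set $A$ and basis $B$, and put $b=|B|\le p+1$. For a sample $S$ of $A$, define

$$\pi_l=\Pr[\,|S\cap B|=l\,],\qquad \alpha_l=\Pr[\,S\text{ is feasible}\mid |S\cap B|=l\,].$$

Adding a random new element to a uniform $l$-subset of $B$ gives a uniform $(l+1)$-subset. Hence $\alpha_l$ is nonincreasing in $l$. Also $\alpha_b=0$, because $B$ is infeasible.

Since $F(A\setminus\{i\})=\Pr[S\text{ is feasible}\mid i\notin S]$, we have

$$(1-q)\sum_{i\in B}F(A\setminus\{i\})=\sum_{l<b}\pi_l\,(b-l)\,\alpha_l .$$

Both $b-l$ and $\alpha_l$ are nonincreasing. Chebyshev's sum inequality with weights $\pi_0,\dots,\pi_{b-1}$ bounds the right side below by

$$\frac{\big(\sum_{l<b}\pi_l(b-l)\big)\big(\sum_{l<b}\pi_l\alpha_l\big)}{\sum_{l<b}\pi_l}=\frac{b(1-q)F(A)}{1-q^b}.$$

By (1), the algorithm deletes a point of $B$ maximising $F(A\setminus\{i\})$. Each deletion therefore multiplies $F$ by at least $1/(1-q^b)\ge1/(1-q^{p+1})$.

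A sample that avoids the $o$ outliers of an optimal solution is feasible, so $F(\mathcal D)\ge(1-q)^o$. After $T$ deletions,

$$1\ge(1-q)^o\,(1-q^{p+1})^{-T}.$$

Taking logarithms proves the theorem. ∎

### B.2 Proof of Theorem 3.6

We first describe a system of affine inequalities $G(\theta)\le0$, and call a subsystem feasible if it has a solution. Step 5 turns the system into regression data with the same feasible sets.

**Step 1: the inequalities.** Write $\theta=(u,v_1,\dots,v_{p-1})$, and let $v_p$ denote the constant $-(m^2+1)$. For real $x$ put

$$\phi_x(\theta)=v_1-2xu+x^2 .$$

An *interval* is a set $I=\{i,\dots,j\}$ of integers with $1\le i\le j\le m$. Its centre is $c_I=(i+j)/2$ and its half-width is $h_I=(j-i)/2$. The system has three kinds of constraints.

- **Decoys:** for each $i\in\{1,\dots,m\}$, there are $L$ copies of $Y_i:\ \phi_i\le0$.
- **Targets:** for each interval $I=\{i,\dots,j\}$, there are $L$ copies of $Z_I:\ 1-\phi_i-\phi_j\le0$.
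- **Guards:** there is one constraint $-u\le0$, and there are $p-1$ *links* $v_r-v_{r+1}\le0$, for $1\le r\le p-1$.

There are $T=Lm(m+1)/2$ targets, so $n=T+Lm+p$, as claimed. Decoys and targets form the *core*, which involves only $u$ and $v_1$.

**Step 2: the feasible sets.** The *span* of a set of constraints is the smallest interval containing the indices of its decoys. It is empty if there are no decoys.

**Lemma S.2.** A subset of the core with empty span is feasible. A subset with nonempty span $J$ is feasible if and only if it contains no target $Z_I$ with

$$(c_I-c_J)^2+h_I^2\le h_J^2 .\tag{5}$$

Every feasible subset of the core has a solution with $u\ge0$.

*Proof.* For empty span, take $u=0$ and $v_1=1$.

Now let $J=\{a,\dots,b\}$. For $I=\{i,\dots,j\}$ we have the identity $\phi_i+\phi_j=2(\phi_{c_I}+h_I^2)$.

The function $x\mapsto\phi_x-(x-a)(x-b)$ is affine. So $Y_a$ and $Y_b$ imply

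$$\phi_x\le(x-a)(x-b)=(x-c_J)^2-h_J^2\qquad(a\le x\le b).$$

If (5) holds, then $c_I\in[a,b]$. It follows that $\phi_i+\phi_j\le0$, which violates $Z_I$.

Conversely, take $u=c_J>0$ and $v_1=ab$, so that $\phi_x=(x-a)(x-b)$. All decoys with index in $J$ hold. If (5) fails, then

$$\phi_i+\phi_j=2\big[(c_I-c_J)^2+h_I^2-h_J^2\big]$$

is a positive integer, so $Z_I$ holds. ∎

We use three consequences.

- **(a)** Condition (5) holds whenever $I\subseteq J$.
- **(b)** Condition (5) fails whenever $|I|\ge|J|$ and $I\ne J$.
- **(c)** A set that omits a link is feasible if and only if its core part is feasible.

For (c), start from a core solution with $u\ge0$. If link $r$ is omitted, set $v_s=v_1$ for $s\le r$ and $v_s=v_p$ for $s>r$.

**Step 3: the deletion order.** Order the targets by increasing $|I|$. For each size, make $L$ passes, each taking one copy of every $Z_I$ of that size. Call the resulting sequence $z_1,\dots,z_T$.

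Let $A_s$ be the system with $z_1,\dots,z_{s-1}$ deleted, and let $C_s$ be its core. Put $\tau=(1-q)^L$.

**Lemma S.3.** For $1\le s\le T$,

$$\mathrm{Inf}_{z_s}(C_s)\ \ge\ \frac{(1-\tau)^3}{2m}\,F(C_s).$$

*Proof.* Let $z_s$ be a copy of $Z_I$ with $|I|=d$. Suppose that $\ell$ copies of $Z_I$ remain, counting $z_s$. Then $C_s$ contains:

- no target of size below $d$;
- at least $\ell-1$ copies of each target of size $d$;
- all $L$ copies of each larger target.

Put $\xi=(1-q)^{\ell-1}$, so that $\tau\le\xi\le1$.

Suppose that a sample of $C_s\setminus\{z_s\}$ has span $I$ and contains no copy of $Z_I$. By (b) it is feasible, and by (a) adding $z_s$ makes it infeasible. Hence

$$\mathrm{Inf}_{z_s}(C_s)\ge\tau^{m-d}(1-\tau)^2\xi .\tag{6}$$

To bound $F(C_s)$, split according to the span $J$ of the sample. There are at most $m$ spans of each size, and each occurs with probability at most $\tau^{m-|J|}$. Targets are sampled independently of the span. By (a), a feasible sample contains no target whose interval lies in $J$.

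- Spans of size $d-e$, with $e\ge1$, contribute at most $m\tau^{m-d+e}$.
- Spans of size $d$ contribute at most $m\tau^{m-d}\xi$.
- A span of size $d+e$, with $e\ge1$, contains at least two intervals of size $d$ and exactly $e(e+1)/2$ larger intervals. These spans contribute at most $m\tau^{m-d-e}\,\xi^2\,\tau^{e(e+1)/2}\le m\tau^{m-d}\,\xi^2\,\tau^{e-1}$.

Summing over $e$ gives

$$F(C_s)\le m\tau^{m-d}\xi\Big(1+\frac{\tau/\xi+\xi}{1-\tau}\Big)\le\frac{2m\,\tau^{m-d}\xi}{1-\tau}.$$

The last step uses $\tau/\xi+\xi\le1+\tau$, which follows from $(1-\xi)(1-\tau/\xi)\ge0$. Comparing with (6) proves the lemma. ∎

**Step 4: the next target is more influential than every guard.** Suppose that adding a guard makes a feasible sample infeasible. The core part of the sample is feasible, so by (c) all $p-1$ links are present after the addition. At least $p-2$ specified links were therefore sampled. Hence every guard $g$ satisfies

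$$\mathrm{Inf}_g(A_s)\le q^{p-2}F(C_s).$$

With probability $1-q^{p-1}$ a sample omits a link, and then (c) reduces feasibility to the core. By Lemma S.3,

$$\mathrm{Inf}_{z_s}(A_s)\ge(1-q^{p-1})\,\frac{(1-\tau)^3}{2m}\,F(C_s).$$

Since $F(C_s)>0$, condition (2) gives

$$\mathrm{Inf}_{z_s}(A_s)>\mathrm{Inf}_g(A_s)\quad\text{for every guard }g.\tag{7}$$

**Step 5: the data and their bases.** Multiplying a constraint by a positive number changes no feasible set, and hence no influence. We use this freedom to control the bases.

Let $t_0=1/(p+2m)$. For $0\le t\le t_0$, define $\theta(t)$ by

$$u=-t,\qquad v_r=v_p+(p-r)t\quad(1\le r\le p-1).$$

Every guard function equals $t$ at $\theta(t)$. For $1\le i\le m$,

$$\phi_i(\theta(t))=i^2-m^2-1+(p-1+2i)t$$

is negative and strictly increasing in $t$. So, along this segment, every decoy function is negative, and every target function is positive and strictly decreasing.

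Put $t_s=t_0/s$. Rescale the function $G_s$ of the target $z_s$ so that $G_s(\theta(t_s))=t_s$. For $s'>s$ we then have

$$G_{s'}(\theta(t_s))<G_{s'}(\theta(t_{s'}))=t_{s'}<t_s .$$

Thus the largest value of the functions of $A_s$ at $\theta(t_s)$ is $t_s$. It is attained exactly by the guards and $z_s$.

No model does better on these $p+1$ constraints. If all the guard functions are below $t_s$ at $\theta$, then $u>-t_s$ and $v_1<v_p+(p-1)t_s$. Hence $\phi_i(\theta)<\phi_i(\theta(t_s))$ for $1\le i\le m$, and so $G_s(\theta)>t_s$. In particular, **the guards together with any one target are infeasible.**

Now fix any $\epsilon>0$. Let $\Theta$ be a finite set containing every $\theta(t_s)$ and one solution of each feasible subsystem. Choose $\kappa>0$ so that $\kappa|G(\theta)|\le\epsilon$ for every constraint function $G$ and every $\theta\in\Theta$. Represent $G$ by the data point with the linear residual

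$$r(\theta)=|\epsilon+\kappa G(\theta)| .$$

We have $r\ge\epsilon+\kappa G$ everywhere, with equality on $\Theta$. So the data have exactly the same feasible sets as the inequalities.

For the same reason, $A_s$ has value $\epsilon+\kappa t_s$, attained at $\theta(t_s)$. By Lemma S.1, every basis of $A_s$ lies among the guards and $z_s$. It must contain $z_s$, because $\theta(0)$ satisfies all the guards.

**Step 6: the run and the optimum.** By Step 5 and (7), the algorithm deletes $z_1,\dots,z_T$ in this order. The decoys and guards remain, and they are feasible because $\theta(0)$ satisfies them. Local expansion cannot add a target, since all the guards are present. The output has $Lm+p$ points.

It remains to compute the optimum. By Lemma S.2 and (c), the targets together with all the guards except one link form a feasible set $\mathcal I^*$ of size $T+p-1$.

Consider any feasible set, with span $J$. It has at most $L|J|$ decoys. By (a), it omits the $L|J|$ targets $Z_{\{i\}}$ with $i\in J$. So it has at most $T$ core points.

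- If it contains a target, it omits a guard and has at most $T+p-1$ points.
- Otherwise it has at most $Lm+p\le T+p-1$ points, since $m\ge2$.

Hence $\mathcal I^*$ is optimal and $o=Lm+1$. The output contains every point outside $\mathcal I^*$ and exactly $p-1$ points of $\mathcal I^*$. ∎

### B.3 Proof of Corollary 3.7

The upper bound follows from Theorem 3.5 and $-\ln(1-q^{p+1})\ge q^{p+1}$.

For the lower bound, put $X=q^{2-p}-q$. If $X\le4$, the claim follows from $\rho\ge1$.

Otherwise take $m=\lceil X/2\rceil-1\ge2$. Then $2m<X$, so (2) holds for all large $L$. The ratio on the instance of Theorem 3.6 is

$$\frac{Lm(m+1)/2}{Lm+1}\ \longrightarrow\ \frac{m+1}{2}\ \ge\ \frac X4\qquad(L\to\infty).$$

For $q=1/2$ and $p\ge5$, this choice is $m=2^{p-3}-1$, and the limit is $2^{p-4}$. For $p\le4$, the bound $2^{p-4}\le\rho$ is trivial. ∎
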